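# TierPack: Tight Competitive Ratios for Online Packable Data Caching in Inclusive Cache Hierarchies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online cost-driven caching of $k$ data items when items may be prefetched and packed into discounted transfers. The servers form an inclusive hierarchy of $h$ tiers, each item follows its own prescribed tree, and each server has an arbitrary monotone subadditive price for packs. We show that the optimal competitive ratio is $\Theta(k^{1-2^{-h}})$. A deterministic algorithm achieves $48k^{1-2^{-h}}$, and no randomised algorithm beats $(k/4)^{1-2^{-h}}$ on all such hierarchies. Hence, from $\log_2\log_2 k$ tiers onwards, packing improves the worst-case guarantee by at most a constant factor. The hierarchies behind this lower bound are extremely large, and smaller ones have a different exponent. With $m$ servers and single-item prices within a factor $\Delta$, a deterministic algorithm achieves $O(hk^{h/(h+1)}\log^3(2mkΔ))$, while $hk^{h-1}$ servers with $\Delta\le 2k$ force a ratio of $k^{h/(h+1)}/(h+1)$.

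## 1 Introduction

Cloud applications often use several data items within a short time, and sending those items together can be much cheaper than sending them separately. Wu et al. [1] brought this saving into online cost-driven caching, for pairs of items on fully connected homogeneous servers. Sarkar et al. [2] extended the approach to larger packs in a content delivery network. The question behind both works is how much of the benefit of packing can be obtained without knowing the future.

Content delivery networks add a difficulty that neither model captures. Their caches are arranged in tiers, and hashing routes different items through different parents [3]. A server can only pack items that its parents already hold. To prefetch one pack, it may therefore have to prefetch at many parents, each of which faces the same difficulty.

We determine the cost of this effect for inclusive hierarchies with prescribed routes and monotone subadditive pack prices. Our contributions are as follows.

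- We give a deterministic algorithm, *TierPack*, with ratio $48k^{1-2^{-h}}$ for arbitrary storage rates (Theorem 1). We prove a randomised lower bound of $(k/4)^{1-2^{-h}}$ (Theorem 2(a)). The optimal ratios for one, two and three tiers are thus of order $k^{1/2}$, $k^{3/4}$ and $k^{7/8}$. At depth $\log_2\log_2 k$ the ratio is $\Theta(k)$, which is also achievable without packing.
- We show that the exponent changes to $h/(h+1)$ when $h$ is fixed and the number of servers and the spread of prices are polynomial in $k$. The upper bound loses a factor $O(\log^3 k)$ (Theorem 3), and the lower bound uses $hk^{h-1}$ servers (Theorem 2(b)).
- We derive consequences for other network models (Section 6). Fully connected homogeneous servers with general subadditive pack prices have worst-case ratio $\Theta(\sqrt k)$. If prices may depend on both the link and the item, the worst-case ratio is $\Omega(k)$ even with free routing.

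Section 2 reviews earlier work and Section 3 defines the problem. Section 4 proves the general bounds, Section 5 treats networks of moderate size, and Section 6 covers the other models. Section 7 concludes.

## 2 Related Work

Veeravalli [4] studied the offline trade-off between storing and transferring a single item. Wang et al. [5] gave a 3-competitive online algorithm for homogeneous costs, and Zuo et al. [6] added predictions. Packing was considered offline by Huang et al. [7] and online in [1], [2]. Wu et al. state a ratio of $2/\alpha$ for pairs with discount factor $\alpha$, and Sarkar et al. state a ratio that depends on the pack size. Both analyses compare costs request by request. Our benchmark may also save a transfer by prefetching the item in an earlier pack.

The closest bounds come from other problems with subadditive prices. Castenow et al. [8] proved an $\Omega(\sqrt k)$ bound for online facility location with $k$ commodities by hiding a random subset. Our one-tier gadget uses the same idea. For non-clairvoyant joint replenishment with $k$ request types, there is a randomised $\Omega(\sqrt k)$ lower bound [9] and an $O(\sqrt{k\log k})$ upper bound [10], [11]. Ezra et al. [11] use fixed groups of size $\sqrt k$ for symmetric prices, which we borrow in Corollary 2. In these problems a joint purchase does not depend on what is stocked elsewhere. That dependence is what takes our exponents above $1/2$.

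Hierarchical caching [12] and block-aware caching [13] have been analysed under capacity limits, which our model replaces with storage charges. We also use three standard devices: credits that keep copies alive, as in Landlord [14]; purchases triggered by accumulated contributions, as in primal-dual algorithms [15]; and the binary decomposition of prefixes [16]. We know of no earlier depth-dependent bounds for packable caching.

## 3 Problem Formulation

### 3.1 Problem Model

There is a set $D$ of $k$ items. An origin in tier $0$ holds all of them permanently and for free. There are $m$ cache servers in tiers $1,\dots,h$, all initially empty. For each item $i$, every server $v$ has a prescribed parent $p_i(v)$ in a lower-numbered tier.

A *copy* is a pair $e=(i,v)$, and its parent is $(i,p_i(v))$. At each moment a copy is *present* or *absent*. The *route* of $e$ consists of $e$ and its ancestors outside the origin, so it has at most $h$ copies. The hierarchy is *inclusive*: a copy can be present only while its parent is present.

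A request names a copy, which must be made present at the time of the request. A request for several items is treated as several simultaneous requests. Copies may be fetched or dropped at any time, instantaneously.

### 3.2 Cost Model

Server $v$ fetches a pack $A\subseteq D$ at price $f_v(A)$, provided each item of $A$ is present at its parent. The *tariff* $f_v$ is monotone, subadditive, zero on the empty set and positive elsewhere. Examples include a fixed charge plus per-item charges, and the cheapest cover by single items and discounted packs from a catalogue. Separate charges on each incoming link are covered by taking their sum.

We write $\lambda_e=f_v(\{i\})$ for the single price of $e=(i,v)$. Let $\Delta$ be the ratio of the largest to the smallest single price, and let $\Phi=\sum_v f_v(D)$ be the price of filling every cache. Keeping $e$ present costs $\mu_e\ge0$ per unit time. Dropping is free.

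### 3.3 Problem Goal

The goal is to minimise transfer cost plus storage cost. Let $\mathrm{OPT}$ be the offline optimum. An online algorithm is $r$-competitive if, on every fixed request sequence, its expected cost is at most $r\cdot\mathrm{OPT}$ plus a constant independent of the sequence. Our upper bounds need no additive constant, and our lower bounds allow one.

## 4 An Online $48k^{1-2^{-h}}$-Competitive Algorithm

Both of our algorithms keep a credit $y_e\ge0$ for each copy, initially zero. They deposit credit only in copies whose parent is present, and they share the following rule.

**Expiration rule.** A present copy is dropped as soon as neither it nor any descendant has positive credit. Until then, its storage cost is withdrawn continuously from one such copy with positive credit, chosen by a fixed order.

The rule preserves inclusion and keeps the parent of every credited copy present. A copy has zero credit when it is dropped. Fetching does not reduce credit.

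TierPack follows every payment at a server with a speculative budget of half that amount, divided equally among the $k$ items. Each share is used first to bring its item to the parent. Such spending is itself a payment, so it causes further speculation nearer the origin.

**Algorithm 1: TierPack**

*On a request for $e$:* while $e$ is absent, call $\mathrm{Pay}(e',\infty)$, where $e'$ is the absent copy on the route of $e$ nearest the origin.

*Function $\mathrm{Pay}(e,b)$, with $e$ at server $v$:*

1. Add the *payment* $x=\min\{b,\lambda_e-y_e\}$ to $y_e$ and call $\mathrm{Settle}(v)$.
2. Call $\mathrm{Fund}((j,v),x/(2k))$ for every $j\in D$.
3. Return $x$.

*Function $\mathrm{Fund}(e,b)$, with $e$ at server $v$:*

1. While $b>0$ and the parent of $e$ is absent, let $e'$ be the absent ancestor nearest the origin and set $b\leftarrow b-\mathrm{Pay}(e',b)$.
2. Add the remaining $b$ to $y_e$ and call $\mathrm{Settle}(v)$.

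*Function $\mathrm{Settle}(v)$:* while a nonempty set $A$ of items absent at $v$ has total credit at least $f_v(A)$, fetch as one pack the members of $A$ that have positive credit.

Each payment either exhausts its budget or makes its copy present. Calls to Pay are nested only in strictly decreasing tiers, so the procedure terminates.

### 4.1 Competitive Analysis

Fix an optimal schedule, with transfer cost $T$ and storage cost $H$. A *stay* of a copy is a maximal closed time interval during which this schedule holds it. By monotonicity, we may assume that no copy is dropped and refetched at the same instant. The stays of one copy are then disjoint, and each lies within a stay of its parent.

An *order* $o$ is a fetch of the optimal schedule. It has a price $B_o$ and starts one stay for each item in its pack. Each copy $e$ of the order satisfies $\lambda_e\le B_o$. For a stay $g$ of $e$, let $W_g$ be the amount that the online algorithm withdraws from $y_e$ during $g$.

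**Observation 1.** *Under the expiration rule, $\sum_g W_g\le H$.*

A withdrawal from $y_e$ pays for a copy on the route of $e$. During a stay of $e$, the optimal schedule also holds that copy. Each copy's storage is withdrawn only once, which gives the bound.

**Observation 2.** *Whenever Pay is called at $v$, every nonempty set $A$ of items absent at $v$ has total credit less than $f_v(A)$.*

Settle restores this property after each deposit. Withdrawals preserve it. So do drops, because dropped copies have zero credit and $f_v$ is monotone and positive.

**Observation 3.** *If $M$ is the total of the payments issued directly by requests, TierPack costs at most $4M$.*

Let $P$ be the total of all payments. The budgets given to Fund sum to $P/2$, so $P\le M+P/2$. The total deposit is therefore $M+P/2\le2M$, and this bounds the storage cost. It also bounds the transfer cost, since a pack costs at most the credit deposited in its copies during their current absences.

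**Theorem 1.** *On every inclusive $h$-tier hierarchy with monotone subadditive tariffs, TierPack costs at most $48k^{1-2^{-h}}\mathrm{OPT}$.*

*Proof.* Call a payment to $e$ *covered* if it is made during a stay of $e$. Let $V_j$ be the total of the covered payments in tiers at most $j$, with $V_0=0$. Payments issued directly by requests are covered, so $M\le V_h$.

Fix an order at server $v$, with price $B$. Summing over its stays, define:

- $Q$, the payments to their copies during the stays;
- $W$, the withdrawals from their copies during the stays;
- $U$, the payments to ancestors issued directly by Fund calls for their copies during the stays.

We claim that, for every integer $r\ge1$,
$$Q\le \frac{2k(B+W+U)}{r}+rB+W. \tag{1}$$

Immediately after a payment to $e$ we have $y_e\le\lambda_e\le B$. A stay $g$ therefore receives at most $B+W_g$ in payments. This proves (1) if fewer than $r$ stays receive a payment.

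Otherwise, select the $r$ stays whose final payments come last. Let $\tau$ be the point of the execution just before the earliest of these $r$ final payments. From $\tau$ onwards, only the selected stays contribute to $Q$, and they contribute at most $rB+W$.

Let $Z$ be the total of all payments at $v$ from the time of the order until $\tau$. Calls to Pay at $v$ are never nested, so all these calls have finished. Each selected copy has thus received Fund budgets of total $Z/(2k)$ within its stay. This money has been paid to ancestors, has been withdrawn, or remains as credit at $\tau$.

If a selected copy is present at $\tau$, it must be dropped before its final payment. Its credit at $\tau$ is therefore withdrawn later in the same stay. The selected copies that are absent at $\tau$ have total credit at most $B$, by Observation 2 and monotonicity. Consequently
$$rZ/(2k)\le U+W+B.$$
Together with $Q\le Z+rB+W$, this proves (1).

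Taking $r=\lceil\sqrt{2k(B+W+U)/B}\,\rceil$ gives
$$Q\le\sqrt{8kB(B+W+U)}+B+W.$$

Now sum over the orders in tiers at most $j$. Each payment counted by $U$ is covered, lies in a lower tier, and is counted for only one order. The terms $U$ therefore sum to at most $V_{j-1}$. Observation 1 and the Cauchy–Schwarz inequality give
$$V_j\le\sqrt{8k\,\mathrm{OPT}\,(\mathrm{OPT}+V_{j-1})}+\mathrm{OPT}.$$

Put $z_j=1+V_j/\mathrm{OPT}$. Then $z_0=1$ and $z_j\le2+\sqrt{8kz_{j-1}}$. Since $2+\sqrt{96}<12$, induction gives $z_j\le12k^{1-2^{-j}}$. Observation 3 completes the proof. ∎

The next theorem shows that this bound is tight up to an absolute constant.

**Theorem 2.** *Let $k,h\ge1$ and $\mu>0$. For each bound below there is an $h$-tier hierarchy on which no randomised online algorithm has a smaller competitive ratio:*

*(a) $(k/4)^{1-2^{-h}}$;*

*(b) $k^{h/(h+1)}/(h+1)$, with $m=hk^{h-1}$ and $\Delta\le2k$.*

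*In both hierarchies all storage rates equal $\mu$, and each tariff depends only on the size of the pack.*

*Proof.* Identify $D$ with $\mathbb Z_k$. A *gadget* consists of a hierarchy with free storage, a list of $N$ copies called *slots*, and a random vector $\xi\in\{0,1\}^N$. Slot $\ell$ is *active* if $\xi_\ell=1$, and $|\xi|$ is the number of active slots.

A *player* starts with empty caches, may fetch at any time, and never drops a copy. Step $\ell$ begins when $\xi_\ell$ is revealed. The player *serves* slot $\ell$ if the slot is active and is present by the end of that step. The player may leave slots unserved. The gadget has *parameters* $(\pi,\omega)$ if

- every randomised player has $\mathbb E[\text{cost}]\ge\pi\,\mathbb E[\text{number of served slots}]$, and
- all active slots can be made present offline at expected cost at most $\omega\,\mathbb E|\xi|$.

**Step 1: a gadget forces the ratio $\pi/\omega$.** Give every copy storage rate $\mu$ and repeat the following round. Wait for time $\Phi/\mu$, draw a fresh $\xi$, and go through the slots within time $\varepsilon$, requesting the active ones.

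Condition on the history up to the end of the wait. If the algorithm held some copy at every moment of the wait, it paid at least $\Phi$. This is at least $\pi\,\mathbb E|\xi|$, since filling all caches is a valid play. Otherwise its caches were empty at some moment. From then on its fetches, with drops and repeated items ignored, define a player that serves every active slot.

Each round thus costs the algorithm at least $\pi\,\mathbb E|\xi|$ in expectation. The expected offline cost of a round is at most $\omega\,\mathbb E|\xi|+\varepsilon\mu mk$. Taking many rounds and small $\varepsilon$ proves the claim.

**Step 2: one tier.** Let $q\ge1$. Take one server with tariff $q+|A|$ on nonempty packs. Its $k$ copies are the slots, each active independently with probability $1/q$.

An item fetched before its bit is revealed costs $1$ and is active with probability $1/q$. Every other served slot requires a fetch in its own step, with fixed charge $q$. Offline, one pack has expected price at most $q+k/q$. The parameters are therefore $(q,\,1+q^2/k)$.

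**Step 3: adding a tier.** Take a gadget with parameters $(\pi,\omega)$ and slots $(i_\ell,v_\ell)$, and let $q\ge1$. Make disjoint *replicas* of its hierarchy, indexed by $x\in X$. In replica $x$, rename each item $i$ as $i+\sigma(x)$. For each $\ell$, partition $X$ into *$\ell$-lines*, each containing $k$ replicas with distinct shifts $\sigma$.

For each $\ell$-line, add a server that charges $q\pi$ for any nonempty pack. For $x$ on the line, its parent for item $i_\ell+\sigma(x)$ is server $v_\ell$ of replica $x$. The copy of this item at the new server is the new slot $(x,\ell)$. Its bit is $\eta_{x,\ell}\,\xi^x_\ell$, where each $\xi^x$ is distributed as $\xi$. The coins $\eta$ are independent of these vectors and equal $1$ with probability $1/q$.

Each new slot also has a *window*, an interval of steps ending with its own step. We use two versions of the construction.

*Small lift.* Let $X=\mathbb Z_k$ and $\sigma(x)=x$, so $X$ is the only $\ell$-line. All replicas use the same vector $\xi$, and all coins are independent. Slots are ordered by $\ell$ and then by $x$. The window of a slot is its own step.

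*Large lift.* Let $X=\mathbb Z_k^N$ and $\sigma(x)=\sum_\ell x_\ell$. An $\ell$-line is obtained by varying coordinate $\ell$. For $\ell=1,\dots,N$ and every string $u\in\mathbb Z_k^{\ell-1}$, draw a bit $\zeta_u$ with fresh randomness. Its law is that of $\xi_\ell$, given that $\xi_1,\dots,\xi_{\ell-1}$ equal the bits drawn for the proper prefixes of $u$. Set
$$\xi^x_\ell=\zeta_{(x_1,\dots,x_{\ell-1})}.$$
Use one independent coin per replica, so $\eta_{x,\ell}=\eta_x$. Slots are ordered lexicographically by $x$ and then by $\ell$. The window of $(x,\ell)$ opens at the first slot whose replica index begins with $x_1,\dots,x_\ell$.

Let $\Gamma_{x,\ell}$ be the list of new bits revealed before the window of $(x,\ell)$ opens. Both lifts have the following properties.

1. The slots at one new server have disjoint windows.
2. $\Gamma_{x,\ell}$ is an initial segment of $\Gamma_{x,\ell+1}$. Given $\xi^x_1,\dots,\xi^x_\ell$, it is independent of the later bits of $\xi^x$.
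3. The coin $\eta_{x,\ell}$ is independent of $(\Gamma_{x,\ell},\xi^x)$.

For the small lift, $\Gamma_{x,\ell}$ depends only on $\xi_1,\dots,\xi_\ell$ and on other coins, and the properties follow.

For the large lift, the window of $(x,\ell)$ lies among the steps of replicas beginning with $x_1,\dots,x_\ell$. These prefixes differ along an $\ell$-line, which gives property 1. The list $\Gamma_{x,\ell}$ uses only coins and bits $\zeta_u$ whose indices do not begin with this prefix. The later bits of $\xi^x$ do have such indices, and are generated from $\xi^x_1,\dots,\xi^x_\ell$ and fresh randomness. This gives properties 2 and 3.

**Step 4: both lifts have first parameter $q\pi$.** By fixing its random choices, we may assume that the player is deterministic. Call $(x,\ell)$ *ready* if $\xi^x_\ell=1$ and old slot $\ell$ of replica $x$ is present before the window of $(x,\ell)$ opens.

For each $x$ we construct a randomised player for the old gadget, regarding its input as $\xi^x$. On seeing bit $\ell$, it samples $\Gamma_{x,\ell}$ conditionally on the bits seen and on its previous sample. It then repeats any further fetches that the new player would have made in replica $x$ before that window.

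By property 2 and induction on $\ell$, the simulation has the correct joint distribution. It serves exactly the ready slots of replica $x$. Summing over $x$, the expected cost in the old tiers is at least
$$\pi\,\mathbb E[\#\text{ready}]=q\pi\,\mathbb E[\#\text{ready and active}],$$
where the equality uses property 3.

If a served slot is not ready, its parent was absent when its window opened. The slot was therefore fetched during its window. By property 1, distinct slots of this kind require distinct fetches, each of price $q\pi$. Adding the two contributions proves the claim.

**Step 5: proof of (a).** The large lift has $|X|\,\mathbb E|\xi|/q$ active slots in expectation. Offline, serve $\xi^x$ only in the replicas with $\eta_x=1$, at expected cost at most $\omega|X|\,\mathbb E|\xi|/q$.

The bit $\xi^x_\ell$ is constant along each $\ell$-line. The server of that line needs at most one fetch, and only if this bit is $1$. These fetches have expected cost at most $q\pi|X|\,\mathbb E|\xi|/k$. The new parameters are thus
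$$(q\pi,\ \omega+q^2\pi/k).$$

If the old ratio is $r=\pi/\omega\le k$, the choice $q=\sqrt{k/r}$ gives the new ratio $\sqrt{kr}/2$. Step 2 with $q=\sqrt k$ has ratio $(k/4)^{1/2}$. After $h-1$ large lifts, the ratio is $(k/4)^{1-2^{-h}}$.

**Step 6: proof of (b).** Use $q=k^{1/(h+1)}$ in Step 2 and in $h-1$ small lifts. Then $\pi=q^h$, each tier has $k^{h-1}$ servers, $\Delta\le2k$, and $\mathbb E|\xi|=(k/q)^h$.

Offline, each server fetches everything it needs in one pack. A server in tier $j\ge2$ is needed only if the old slot for which it was created is active. This has probability $q^{-(j-1)}$, and the price is $q^j$. Every server therefore pays at most $q$ in expected fixed charges, including those in tier 1. The unit charges in tier 1 add at most $1$ per active slot. We may thus take
$$\omega=1+\frac{hk^{h-1}q}{(k/q)^h}=1+h. \qquad ∎$$

For $k\ge4$ and $h\ge\log_2\log_2k$, the bound in (a) is at least $k/8$. For comparison, run TierPack separately for each item. This never packs, and it is $48k$-competitive because each item's own optimum is at most $\mathrm{OPT}$.

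### 4.2 Complexity Analysis

TierPack stores $mk$ credits. Each Fund call makes at most one payment in each lower tier, so a request causes $O((k+1)^h)$ function calls. Settle takes polynomial time for submodular tariffs and for tariffs that depend only on pack size. For general subadditive tariffs, both of our algorithms may need exhaustive search.

## 5 An Online Algorithm for Networks of Moderate Size

Each large lift increases the size of the network exponentially. We now show that, for fixed $h\ge2$, the exponent $1-2^{-h}$ cannot be forced when $m$ and $\Delta$ are polynomial in $k$. The algorithm, *MinePack*, chooses packs by examining recent misses at several time scales.

Let $L$ be the least positive integer with $2^L-1\ge2(L+1)^2k^2m\Delta$. Then $\log_2k\le L=O(\log(2mk\Delta))$. Put
$$\theta=k^{1/(h+1)},\qquad \kappa=\theta^h=k/\theta,\qquad c=\theta/L.$$

A *miss* is a request for an absent copy. Misses are grouped into phases of $2^L-1$ and are numbered from $1$ in each phase.

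For an index $z$, let $2^a$ be the largest power of two dividing $z$, and define the *block* $I_z=\{z-2^a+1,\dots,z\}$. Let $\mathcal P(z)$ contain the positive integers obtained by clearing zero or more of the lowest bits of $z$. We use three elementary facts:

- each index lies in at most $L$ blocks;
- the at most $L$ blocks indexed by $\mathcal P(z)$ partition $\{1,\dots,z\}$;
- if $z\in\mathcal P(b)$, then $\mathcal P(z)\subseteq\mathcal P(b)$, and $z\in\mathcal P(a)$ whenever $z\le a\le b$.

The *price* of a set $F$ of copies is $\sum_v f_v(\{i:(i,v)\in F\})$. A set of absent copies is *fetchable* if it contains all absent ancestors of its members.

**Algorithm 2: MinePack.** Use the expiration rule, and process miss $z$ as follows.

1. Fetch the absent copies on its route one at a time. Their total price is the *weight* $w_z$ of the miss.
2. For each copy $e$ on the route, raise $y_e$ to $\lambda_e/c$ if it is lower.
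3. For each server $v$, sum the weights of the misses in $I_z$ whose routes visit $v$. Assign $1/k$ of this sum to every copy at $v$ as its *prize*.
4. Fetch, tier by tier, a fetchable set that maximises total prize minus price.
5. Add the prize of each present copy to its credit.

*Checkpoint $z$* is the moment immediately after step 5.

**Observation 4.** *At each checkpoint, the total prize of any fetchable set is at most its price.*

Otherwise, by subadditivity, adding that set would improve the choice in step 4.

**Theorem 3.** *Every inclusive $h$-tier hierarchy with monotone subadditive tariffs admits a deterministic $O(hk^{h/(h+1)}\log^3(2mk\Delta))$-competitive algorithm.*

*Proof.* If $h>\log_2k$, then $\kappa\ge k/2$ and TierPack suffices. Otherwise $h\le L$, and we use MinePack. Let $M$ be the total weight of its misses.

The prizes sum to at most $hLM$. They bound both the transfers in step 4 and the deposits in step 5. Every increase in step 2 occurs during a stay and leaves the credit at $\lambda_e/c$. The increases during a stay $g$ therefore sum to at most $\lambda_e/c+W_g$. Each order starts at most $k$ stays, so Observation 1 gives
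$$\text{cost}\le(1+2hL)M+L\kappa T+H. \tag{2}$$

We next bound the weight of one phase against any offline schedule serving its misses. In Steps 1–3, stays, orders, $T$ and $H$ refer to that schedule, and $C=T+H$.

**Step 1: early and late misses.** For each copy on its route, a miss *uses* the stay containing the time of the miss, and also the order of that stay. Let $a_o$ be the first index at which the misses using $o$ reach total weight $L^2\kappa B_o$, or $\infty$ if they never do.

Miss $b$ is *early* if $b<a_o$ for some order $o$ that it uses, and *late* otherwise. Early misses have total weight at most $L^2\kappa T$.

For finite $a_o$, define
$$K_o=\mathcal P(a_o-1)\cup\{z:a_o\in I_z\},$$
so that $|K_o|\le2L$. We need the following fact.

(∗) *For every checkpoint $z\ge a_o$, some checkpoint $z'\in\mathcal P(z)\cap K_o$ occurs no earlier than order $o$ and assigns each copy $e$ of $o$ a prize of at least $\lambda_e/c$.*

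Consider the misses up to $a_o$ that use $o$. Some block $I_{z'}$ with $z'\in\mathcal P(z)$ contains at least $L\kappa B_o$ of their weight. Checkpoint $z'$ follows one of these misses, and its prize at the server of $o$ is at least $L\kappa B_o/k=B_o/c$. If $z'<a_o$, then $z'\in\mathcal P(a_o-1)$. Otherwise $a_o\in I_{z'}$. This proves (∗).

**Step 2: exposed pairs.** Let $g$ be a stay of $e$ started by $o$, and let $b$ be a late miss using $g$. Call $(g,b)$ *exposed* if $e$ is absent at some moment from checkpoint $z$ to the arrival of $b$, inclusive, where either

- (A) $z$ is the preceding late miss that uses $g$, or
- (B) there is no such miss, and $z$ is some member of $\mathcal P(b-1)$ with $z\ge a_o$.

Let $E_j$ be the sum of $\lambda_e$ over exposed pairs in tiers at most $j$, with $E_0=0$.

Suppose that late miss $b$ fetches $e$ in step 1. If $b>a_o$, then $(g,b)$ is exposed, using $z=b-1$ in case (B). If $b=a_o$, charge $\lambda_e\le B_o$ to $o$, which happens at most once per order. Late misses thus have total weight at most $E_h+T$.

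**Step 3: a recurrence for $E_j$.** In case (A), $e$ is present at checkpoint $z$ with credit at least $\lambda_e/c$. This credit is withdrawn before $b$ arrives.

In case (B), choose one $z'$ by (∗). It belongs to $\mathcal P(b-1)$, and its checkpoint lies within $g$. If $e$ is present at that checkpoint, credit of at least $\lambda_e/c$ is again withdrawn before $b$. Otherwise we call $g$ *stranded at $z'$*.

The withdrawals just identified occur in disjoint parts of each stay. By Observation 1, their pairs contribute at most $cH$ to $E_j$. It remains to count the stranded stays.

Fix a checkpoint $z$. Let $S_z$ contain the copies of the stays stranded at $z$ in tiers at most $j$. These copies are distinct, since all the stays contain that checkpoint. Add their absent ancestors to obtain a fetchable set $G_z$. Observation 4 gives
$$\sum_{e\in S_z}\lambda_e\le c\cdot\operatorname{price}(G_z). \tag{3}$$

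Every member of $S_z$ belongs to an order $o$ with $z\in K_o$. Now consider $e'\in G_z\setminus S_z$, which lies in a tier below $j$. It has a stay $g'$, started by some order $o'$, that contains a stay stranded at $z$. Thus $g'$ is used by a late miss $b$ with $z\in\mathcal P(b-1)$.

Let $b'$ be the first late miss after $z$ that uses $g'$. Since $z<b'\le b$, we have $z\in\mathcal P(b'-1)$. There are two possibilities.

- If $z<a_{o'}$, then $a_{o'}\le b'$ implies $z\in\mathcal P(a_{o'}-1)\subseteq K_{o'}$.
- If $z\ge a_{o'}$, then $(g',b')$ is exposed, because $e'$ is absent at checkpoint $z$.

Hence $G_z$ is covered by the packs of orders $o$ with $z\in K_o$, together with single copies from exposed pairs in tiers below $j$. As $z$ varies, each order appears at most $2L$ times. Each pair $(g',b')$ appears at most $L$ times, since $z\in\mathcal P(b'-1)$.

Summing (3), and using monotonicity and subadditivity, gives
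$$E_j\le cH+c(2LT+LE_{j-1})\le\theta(2C+E_{j-1}).$$
Therefore $E_h\le2h\kappa C$. The weight of the phase is at most
$$(L^2\kappa+1+2h\kappa)C\le RC,\qquad R=(L+1)^2\kappa.$$

**Step 4: summing over phases.** For the first phase, use the optimal schedule up to the last miss of the phase. For a later phase spanning $[t,t']$, fetch at time $t$ the copies whose optimal stays contain $t$, at price at most $\Phi$. Then follow the optimal schedule during $(t,t']$. With $n$ phases, this gives
$$M\le R\cdot\mathrm{OPT}+(n-1)R\Phi.$$

Let $\lambda_{\min}$ be the least single price. Each complete phase has weight at least $(2^L-1)\lambda_{\min}$. This is at least $2R\Phi$, by the choice of $L$ and because $\Phi\le mk\Delta\lambda_{\min}$. Hence $M\le2R\cdot\mathrm{OPT}$, and (2) bounds the cost by $O(hL^3\kappa)\,\mathrm{OPT}$. ∎

## 6 Impact of the Network Model

### 6.1 Homogeneous Fully Connected Servers

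In the network of [1], any server may send to any other, all storage rates are equal, and all items start at one server. At least one copy of each item must be kept until the last request. We allow prefetching and any common monotone subadditive tariff.

**Corollary 1.** *This model admits a deterministic $(1+48\sqrt k)$-competitive algorithm. With a positive storage rate, tariff $\sqrt k+|A|$ and sufficiently many servers, every randomised algorithm has ratio at least $\sqrt k/3$.*

*Proof.* Keep all items at the initial server, which costs at most $\mathrm{OPT}$, and treat it as the origin of a one-tier hierarchy. Any schedule, restricted to the other servers, is feasible in that hierarchy at no greater cost. Theorem 1 gives the upper bound.

For the lower bound, run independent one-tier gadgets with $q=\sqrt k$ at the other $m-1$ servers, in simultaneous rounds. Step 1 of Theorem 2 applies to each server separately. In each round, a server costs at least $k$ online in expectation, and arbitrarily close to $2\sqrt k$ or less offline. The offline cost of keeping all items at the initial server is independent of $m$. The resulting bound tends to $\sqrt k/2$ as $m$ grows. ∎

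### 6.2 A Common Tree

The hierarchies in Theorem 2 distinguish between items only through their routes. Removing that distinction removes the dependence on depth.

**Corollary 2.** *Suppose all items have the same parents, storage rates depend only on the server, and each tariff depends only on pack size. Then there is a deterministic $96\lceil\sqrt k\rceil$-competitive algorithm at every depth.*

*Proof.* Let $s=\lceil\sqrt k\rceil$ and split $D$ into at most $s$ groups of size at most $s$. Treat each group as one item and run TierPack on it separately, with ratio $48$.

Offline, hold a group wherever the optimum holds one of its members. Storage grows by a factor of at most $s$. An order of $n$ items and price $B$ causes at most $\min\{n,s\}$ group fetches, each of price at most $\lceil s/n\rceil B$. Their total price is at most $2sB$. ∎

### 6.3 Free Routing with Heterogeneous Prices

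The linear lower bound does not require inclusion, prescribed routes, or packs collected from several senders.

**Corollary 3.** *Consider fully connected networks with a free permanent origin, a common positive storage rate and no inclusion requirement. Each pack crosses one link, which charges a fixed amount plus item-dependent amounts. For every $k$, some such network forces a randomised ratio of at least $k/9$.*

*Proof.* Take a gadget from Theorem 2(a) with ratio at least $k/8$, and let $\Phi$ be its filling price. The link from the origin to a tier-1 server $v$ has tariff $f_v$. In front of every other server $v$, insert a relay whose link to $v$ has tariff $f_v$. The link from $p_i(v)$ to that relay carries item $i$ at price $1/(8h)$. Every other combination of link and item has surcharge $\Phi$.

Starting from empty caches, item $i$ can reach $v$ without a surcharge only after it has reached $p_i(v)$. The transfers into the original servers therefore define a player, which we let fill all caches when the first surcharge is paid. Step 1 of Theorem 2 applies with the same $\pi$. The parameter $\omega\ge1$ grows by at most $1/8$, which gives the bound. ∎

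## 7 Conclusion

For inclusive hierarchies with prescribed routes and monotone subadditive tariffs, online packable caching has competitive ratio $\Theta(k^{1-2^{-h}})$, with or without randomisation. For fixed depth, and with size and price spread polynomial in $k$, the worst-case exponent is $h/(h+1)$. In both cases the growth with depth already arises when items differ only in their routes. It remains open to find the exact logarithmic factors in Theorem 3, and to prove matching upper bounds for heterogeneous networks with free routing.

## References

[1] J. Wu, H. Dai, Y. Wang, Y. Zhang, D. Huang and C. Xu, "PackCache: An online cost-driven data caching algorithm in the cloud," *IEEE Transactions on Computers*, doi:10.1109/TC.2022.3191969.

[2] S. Sarkar, A. Sah, P. S. Reddy and A. Sahu, "Adaptive K-PackCache: Cost-centric data caching in cloud," arXiv:2509.11156, 2025.

[3] D. Karger et al., "Consistent hashing and random trees: Distributed caching protocols for relieving hot spots on the World Wide Web," *STOC*, 1997.

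[4] B. Veeravalli, "Network caching strategies for a shared data distribution for a predefined service demand sequence," *IEEE Transactions on Knowledge and Data Engineering*, 2003.

[5] Y. Wang et al., "Data caching in next generation mobile cloud services, online vs. off-line," *ICPP*, 2017.

[6] T. Zuo, X. Tang and B. S. Lee, "Cost-driven data replication with predictions," arXiv:2404.16489, 2024.

[7] D. Huang et al., "DP_Greedy: A two-phase caching algorithm for mobile cloud services," *IEEE CLUSTER*, 2019.

[8] J. Castenow, B. Feldkord, T. Knollmann, M. Malatyali and F. Meyer auf der Heide, "The online multi-commodity facility location problem," *SPAA*, 2020.

[9] N. M. Le, S. W. Umboh and N. Xie, "The power of clairvoyance for multi-level aggregation and set cover with delay," *SODA*, 2023.

[10] N. Touitou, "Frameworks for nonclairvoyant network design with deadlines or delay," *ICALP*, 2023.

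[11] T. Ezra, S. Leonardi, M. Pawłowski, M. Russo and S. W. Umboh, "Universal optimization for non-clairvoyant subadditive joint replenishment," arXiv:2407.15809, 2024.

[12] X. Li, C. G. Plaxton, M. Tiwari and A. Venkataramani, "Online hierarchical cooperative caching," *SPAA*, 2004.

[13] C. Coester, R. Levin, J. Naor and O. Talmon, "Competitive algorithms for block-aware caching," arXiv:2205.12249, 2022.

[14] N. E. Young, "On-line file caching," *Algorithmica*, 2002.

[15] K. Jain and V. V. Vazirani, "Approximation algorithms for metric facility location and k-median problems using the primal-dual schema and Lagrangian relaxation," *Journal of the ACM*, 2001.

[16] P. M. Fenwick, "A new data structure for cumulative frequency tables," *Software: Practice and Experience*, 1994.
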